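# Where the Denoised Future Ends Up: Top-$p$ Forecasts Collapse to a Single Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online top-$p$ inference advances a state distribution by one step, keeps the likeliest states up to total probability $p$, and renormalizes. The known error bound needs a positive minimal mixing rate and does not say whether this iteration converges. We determine its limit for Gaussian random walks in every dimension and, more generally, for non-expanding isotropic linear models with Gaussian or heavy-tailed noise. For every $p<1$ and every initial distribution, the forecast converges exponentially fast to a translate of one fixed density, which is supported on a ball. The ball is optimal: no rule that retains mass $p$ per step can keep less volume in the long run. We also show that the effect persists for all time in finite Hidden Markov Models on fine grids, where the number of kept states is bounded independently of the size of the model.

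## 1. Introduction

Pruning unlikely states can make prediction in a Hidden Markov Model (HMM) cheaper. Marwitz, Möller, Bender and Gehrke [1] study two ways of doing so. Their HMM$_{off}$ prunes every transition distribution once, down to probability mass $p$. Their HMM$_{on}$ prunes the state distribution after every step. They bound the total variation error of both by $(1-p)/\gamma$, where $\gamma$ is the minimal mixing rate of Boyen and Koller [2], and they remark that the approach extends to Kalman filters.

HMM$_{off}$ is again a Markov chain, so its long-run behavior is classical. HMM$_{on}$ is a nonlinear feedback loop, because what it keeps today determines what looks likely tomorrow. In this paper, we ask: *what does HMM$_{on}$ converge to?*

To see what is at stake, let the temperature follow a Gaussian random walk, and let the current belief consist of a warm and a cold scenario. Here $\gamma=0$, so the error bound is void. The exact forecast spreads like $\sqrt t$. The pruned forecast might spread more slowly, or oscillate, or keep two islands forever, since the gap between them is pruned again and again. With several weather variables, the kept region might take many shapes. We show that there is only one outcome. The forecast stops spreading, a single island remains, and this island is a ball whose radius does not depend on the initial belief.

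**Contribution.** For the isotropic linear models of Section 2, we prove the following.

1. If the model is not expanding, HMM$_{on}$ converges exponentially fast to a translate of one density supported on a ball. This holds for every $p<1$, every initial distribution and every way of breaking ties (Theorem 4.7).
2. The greedy top-$p$ choice therefore attains the least long-run volume among all pruning rules (Theorem 5.1). We also determine the radius and the shape of the limit for finite-variance random walks as $p\to1$ (Theorem 5.4).
3. In expanding models, separate islands can survive forever, and bounded forecasts exist exactly below a sharp threshold for $p$ (Section 5.1).
4. On large finite grids, HMM$_{on}$ keeps approximately this ball forever (Theorem 5.5). Its long-run error is then close to $1$, while that of HMM$_{off}$ is $0$.

The main step is a one-step estimate. A certain ball that contains the mean of the forecast and measures its asymmetry shrinks by a fixed factor in every step.

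**Related Work.** Top-$p$ truncation is known from text generation [3] and from beams for forward messages [4]. For densities, it selects a highest density region [5]. Generic periodicity theorems for piecewise contractions [6] address related finite-dimensional iterations, but do not identify the limit.

The closest convergence result we know is for the "Brownian bees" equation of Berestycki, Brunet, Nolen and Penington [7], whose solutions converge to a Dirichlet eigenfunction. There, the kept region is a ball around the origin by definition. Top-$p$ prescribes neither a center nor a shape, and the kept region need not be connected. We borrow the comparison of radial distribution functions from that work. Hajek, Mitzel and Yang [8] use rearrangement to show that balls are optimal regions for a walk started at a known point. The lower bound in Theorem 5.1 follows their argument. What is new is that top-$p$ attains it from every initial distribution.

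Our symmetry argument is a version of Alexandrov's moving planes, as developed for elliptic, integral and parabolic equations [9, 10, 11]. Our cores are close to the $\rho$-reflection property of Feldman and Kim [12], who prove convergence of capillary drops under a roundness condition on the initial shape. We need no such condition. Weighting the reflection defect by the distance to the plane appears in work on nonlocal mean curvature [13].

**Structure.** Section 2 introduces the models, and Section 3 defines top-$p$ forecasts for them. Section 4 proves convergence, going from a single time step to all time steps. Section 5 evaluates the limit analytically and returns to finite HMMs.

## 2. Linear Models as Hidden Markov Models

As in the error analysis of [1], we study prediction. Past observations enter only through the initial distribution, which may be any probability measure.

**Definition 2.1 (Isotropic Model).** An *isotropic model* is a process $X_{t+1}=AX_t+W_t$ in $\mathbb R^d$, where $A=aO$ with $a>0$ and $O$ orthogonal. The $W_t$ are independent copies of a variable $W$ with density $K(x)=k(|x|^2)$, where $k\in C^2([0,\infty))$ and $k'<0$. The transition maps a finite measure $\mu$ to the density
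$$T\mu(y)=\int K(y-Ax)\,\mu(dx).$$
The model is *expanding* if $a>1$.

Gaussian, Student and Cauchy noise all qualify. A linear change of coordinates multiplies densities by a constant and so commutes with top-$p$ truncation. Our results thus also cover Gaussian noise with any nonsingular covariance $\Sigma$ such that $A\Sigma A^\top=a^2\Sigma$, with ellipsoids in place of balls. This includes all nondegenerate Gaussian random walks and scalar Kalman models with $A\neq0$.

We identify densities with their measures and write $\delta$ for the total variation distance. The closed ball with center $c$ and radius $r$ is $B(c,r)$, and $B_r=B(0,r)$. We write $|E|$ for the volume of $E$, $U_L$ for the uniform distribution on $B_L$, and $\Delta_x$ for the point mass at $x$.

**Definition 2.2 (Concentration Order).** For finite measures, $\mu\preceq\nu$ means that $\mu(B_r)\le\nu(B_r)$ for all $r\ge0$.

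**Lemma 2.3.**

1. If $\mu\preceq\nu$, then $T\mu\preceq T\nu$.
2. If $p'<\min\{1,a^{-d}\}$, then $TU_L\succeq p'U_L$ for all large $L$.

*Proof.* We use the standard fact that convolutions of nonnegative, radially non-increasing functions are radially non-increasing.

(1) We have $T\mu(B_r)=\int(K*1_{B_r})(Ax)\,\mu(dx)$, and the superlevel sets of the integrand are centered balls.

(2) By scaling, $TU_L(B_L)\to\min\{1,a^{-d}\}$ as $L\to\infty$. The density $TU_L$ is radially non-increasing, so $TU_L(B_r)\ge(r/L)^d\,TU_L(B_L)$ for $r\le L$. ∎

## 3. Forecasting with Top-$p$ Densities

Fix $p\in(0,1)$. For every probability measure $\mu$, the density $z=T\mu$ is continuous, positive, at most $K(0)$, and vanishes at infinity.

**Definition 3.1 (Run of HMM$_{on}$).** A *top-$p$ set* of $z$ is a measurable set $Y$ such that $z(Y)=p$ and
$$\{z>h\}\subseteq Y\subseteq\{z\ge h\}$$
for some $h>0$. A *run* starts from a probability measure $q_0$ and continues by
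$$z_t=Tq_{t-1},\qquad q_t=z_t1_{Y_t}/p,$$
where $Y_t$ is any top-$p$ set of $z_t$. We put $u_t=\sup_{y\in Y_t}|y|$, which is finite.

Applying $O^{-t}$ at time $t$ turns a run into a run for $A=aI$. All proofs therefore assume $A=aI$. Translating each $q_t$ by $a^tc$, for a fixed $c$, also gives a run.

We first record how far the kept set can reach in one step.

**Lemma 3.2 (Reach).** Let $p'\in(p,1)$ and $\Pr(|W|\le w)=p'$. If $\mu$ is supported on $S\subseteq B_u$, then every point $y$ of a top-$p$ set of $T\mu$ satisfies
$$k\big(\operatorname{dist}(y,aS)^2\big)\ge\frac{p'-p}{|B_{au+w}|}.$$
In particular, $|y|$ is bounded in terms of $u$, $p$ and the model.

*Proof.* The ball $B_{au+w}$ has mass at least $p'$. At most $p$ of this lies in $Y$, and the density is at most $h$ outside $Y$. Hence $h\ge(p'-p)/|B_{au+w}|$. For $y\in Y$, we have $h\le T\mu(y)\le k(\operatorname{dist}(y,aS)^2)$. ∎

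## 4. Finding the Limit

We first show that one step makes a forecast more symmetric, at a rate that depends on the size of its support. We then bound the support uniformly in time. Finally, we identify the limit of an almost symmetric run.

### 4.1. Symmetrization in a Single Time Step

For a unit vector $e$ and $\lambda\in\mathbb R$, let $H=\{x:x\cdot e>\lambda\}$, and let $x^\lambda=x-2(x\cdot e-\lambda)e$ be the mirror image of $x$.

**Definition 4.1 (Core).** The ball $B(c,\rho)$ is a *core* of a density $f$ if
$$f(x^\lambda)\ge f(x)\quad\text{for all } e,\ \text{all }\lambda>c\cdot e+\rho,\ \text{and all }x\in H.$$

In words, across any mirror that misses the core, the side of the core is pointwise the more probable one. A ball outside of which $f$ vanishes is a core, and so is any ball containing a core. In the weather example, the first core is an interval that covers both scenarios.

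**Lemma 4.2.** Let $f$ be a probability density with bounded support, mean $b$ and core $B(c,\rho)$.

1. We have $\int_H(y\cdot e-\lambda)\big(f(y^\lambda)-f(y)\big)\,dy=\lambda-b\cdot e$. In particular, $b\in B(c,\rho)$.
2. If $|y-c|>|x-c|+2\rho$, then $f(x)\ge f(y)$.

*Proof.* (1) Substituting $y\mapsto y^\lambda$ in the first term turns the integral into $\int_{\mathbb R^d}(\lambda-y\cdot e)f(y)\,dy$. It is nonnegative for $\lambda>c\cdot e+\rho$, so $(b-c)\cdot e\le\rho$ for all $e$.

(2) The mirror that exchanges $x$ and $y$, with $e=(y-x)/|y-x|$, satisfies
$$\lambda-c\cdot e=\frac{|y-c|^2-|x-c|^2}{2|y-x|}\ge\frac{|y-c|-|x-c|}{2}>\rho.\qquad∎$$

By the second part, if $q_t$ has the core $B_\rho$, then
$$\{x:|x|<u_t-2\rho\}\subseteq Y_t\subseteq B_{u_t}.\tag{1}$$
A small core thus forces the kept set to be almost a ball.

**Theorem 4.3 (Shrinking Core).** Let $q$ be a probability density with bounded support, mean $b$ and core $B(c,\rho)$. Let $q'$ be its successor in a run.

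1. The ball $B(ac,a\rho)$ is a core of $q'$.
2. Suppose that $a\le1$, that $q$ and $q'$ vanish outside $B_L$, and that $B(c,\rho)\subseteq B_L$. Then $q'$ has the core
$$B\big(a((1-\theta)c+\theta b),\ a(1-\theta)\rho\big),$$
where $\theta\in(0,1)$ depends only on $K$ and $L$.

*Proof.* Dilation by $a$ scales the mean and the core by $a$. After replacing $q$ by its dilate, we may assume $a=1$. Let $z=K*q$.

If $q'(x)>0$ and $z(x^\lambda)>z(x)$, then $x^\lambda$ is kept under every tie-breaking, and $q'(x^\lambda)>q'(x)$. It therefore suffices to prove $z(x^\lambda)>z(x)$ for the relevant mirrors and for all $x\in H$ with $q'(x)>0$.

Fix $e$ and put $\lambda_0=c\cdot e+\rho$. For $\xi\perp e$ and $s>0$, define
$$D(\lambda)=\frac{z(\xi+(\lambda-s)e)-z(\xi+(\lambda+s)e)}{s}.$$
With $x=\xi+(\lambda+s)e$, splitting the convolution along the mirror gives
$$sD(\lambda)=\int_H\big(K(x-y)-K(x^\lambda-y)\big)\big(q(y^\lambda)-q(y)\big)\,dy.$$
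For $\lambda>\lambda_0$, the second factor is nonnegative and has bounded support. Moreover,
$$|x^\lambda-y|^2-|x-y|^2=4s(y\cdot e-\lambda).$$
So the first factor is at least $4ms(y\cdot e-\lambda)$, where $m>0$ is the minimum of $-k'$ on a compact interval containing all squared distances that occur. Lemma 4.2 yields
$$D(\lambda)\ge4m(\lambda-b\cdot e)>0\qquad(\lambda>\lambda_0).\tag{2}$$
This proves the first claim.

For the second claim, put $g=\lambda_0-b\cdot e\ge0$. The new core requires all mirrors with $\lambda>\lambda_0-\theta g$. It remains to treat $g>0$ and $\lambda\in(\lambda_0-\theta g,\lambda_0]$.

We have $|\lambda|,|\lambda_0|\le L$. A point $x\in H$ with $q'(x)>0$ has $|\xi|\le L$ and $s\le2L$. Fix these $\xi$ and $s$. For mirrors slightly beyond $\lambda_0$, all distances in the integral above are at most $8L$. Thus (2) and continuity give
$$D(\lambda_0)\ge4mg,\qquad\text{with } m=\min_{[0,64L^2]}(-k').$$
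Let $M$ be the maximum of the norm of the Hessian of $K$ on $B_{5L}$. Then $|\partial_e^2z|\le M$ on $B_{4L}$, and hence $|D'|\le2M$ on $[-L,L]$. With $\theta=\min\{1/2,m/M\}$, we obtain
$$D(\lambda)\ge4mg-2M\theta g>0.\qquad∎$$

### 4.2. Bounding the Support

The factor $\theta$ deteriorates as the support grows, so we have to exclude growth. The reason is simple: while a large ball is kept entirely, renormalization adds more mass to it than the noise removes.

**Theorem 4.4 (Bounded Forecasts).** Let $a\le1$ and $u_1\le\rho$. Then $\sup_tu_t$ is bounded in terms of $\rho$, $p$ and the model.

*Proof.* By Theorem 4.3(1), every $q_t$ with $t\ge1$ has the core $B_\rho$. Fix $p'\in(p,1)$, and use Lemma 2.3 to choose $L\ge\rho$ with $TU_L\succeq p'U_L$.

Call a time $t$ *wide* if $u_t>L+2\rho$. Time $1$ is not wide. At a wide time, (1) gives $B_L\subseteq Y_t$, so $q_t=Tq_{t-1}/p$ on $B_L$. This has two consequences.

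- If $t$ is wide and $t-1$ is not, then $q_t\succeq s_0U_L$ for a constant $s_0>0$, because $K$ is bounded below on $B_{2L+2\rho}$.
- If $t$ is wide and $q_{t-1}\succeq sU_L$, then $q_t\succeq(p'/p)\,sU_L$ by Lemma 2.3.

Since $q_t(B_L)\le1$, a stretch of $n$ consecutive wide times requires $s_0(p'/p)^{n-1}\le1$. This bounds $n$. Applying Lemma 3.2 at most $n$ times, starting from the radius $L+2\rho$, bounds $u_t$. ∎

### 4.3. Overall Convergence

We compare runs with the rule that always keeps a centered ball. For a probability measure $\mu$, let $\Psi\mu$ be $T\mu$ conditioned on the centered ball of mass $p$. Then
$$\Psi\mu(B_r)=\min\{1,\,T\mu(B_r)/p\},$$
so $\Psi$ preserves $\preceq$.

In a run from $\Delta_0$, the ball $B_0$ is a core of $q_1$ and, by Theorem 4.3(1), of all later $q_t$. By (1), this run is $q_t^\circ=\Psi^t\Delta_0$, up to null sets. Let $r_t$ be the radius of its kept ball.

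**Lemma 4.5 (The Profile).** The radii $r_t$ are non-decreasing. Their limit $R$ is finite if and only if $pa^d<1$. In that case, $q_t^\circ$ converges to a radially non-increasing probability density $q_*$ with
$$q_*=1_{B_R}\,Tq_*/p.\tag{3}$$

*Proof.* From $q_1^\circ\preceq\Delta_0$, we get $q_{t+1}^\circ\preceq q_t^\circ$ for all $t$. Hence $r_t$ is non-decreasing.

If $pa^d<1$, Lemma 2.3 gives an $L$ with $\Psi U_L\succeq U_L$. Since $\Delta_0\succeq U_L$, we have $q_t^\circ\succeq U_L$ for all $t$. Thus $R\le L$.

Now suppose only that $R<\infty$. The measures $q_t^\circ$ are radial, monotone in $\preceq$ and supported in $B_R$. They therefore converge weakly to a probability measure $q_*$. Then $Tq_t^\circ\to Tq_*$ pointwise and boundedly, which gives (3). From (3),
$$p\sup q_*\le a^{-d}\Pr(|W|\le aR)\sup q_*<a^{-d}\sup q_*,$$
so $pa^d<1$. ∎

By (3), $q_*$ is bounded above and below by positive constants on $B_R$. Below, *exponentially small* means at most $C\kappa^t$ in absolute value, with $\kappa<1$.

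**Lemma 4.6 (Almost Symmetric Runs).** Let $pa^d<1$. Consider a run in which, for all $t\ge1$, $Y_t\subseteq B_L$ and $q_t$ has a core $B_{\rho_t}$ with $\rho_t\le C_0\kappa_0^t$, where $\kappa_0<1$. Then $u_t-R$ and $\delta(q_t,q_*)$ are exponentially small. The constants depend only on $L,C_0,\kappa_0,p$ and the model.

*Proof.* We may assume $L\ge R$. Choose $\beta\in(0,1)$ such that
$$T\Delta_x/p\ge\beta q_*\quad\text{pointwise, for all }x\in B_L.\tag{4}$$
Let $\varepsilon_t$ be the mass of $q_t$ in the shell $\{u_t-2\rho_t\le|x|\le u_t\}$. It is exponentially small because $q_t\le K(0)/p$. We have
$$(1-\varepsilon_{t+1})\,\Psi q_t\preceq q_{t+1}\preceq\Psi q_t.\tag{5}$$
The upper bound holds for any kept set of mass $p$. For the lower bound, a centered ball of radius less than $u_{t+1}-2\rho_{t+1}$ is kept entirely by (1), and every other centered ball has $q_{t+1}$-mass at least $1-\varepsilon_{t+1}$.

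*Comparison from below.* Suppose that $q_t\succeq s_tq_*$ with $0\le s_t\le1$. We can start with $s_1=0$. Since $q_t(B_L)=1$, any $x$ with $|x|=L$ satisfies
$$q_t\succeq s_tq_*+(1-s_t)\Delta_x.$$
Lemma 2.3, (3) and (4) give $\Psi q_t\succeq(s_t+\beta(1-s_t))q_*$. By (5), we can choose $s_{t+1}\in[0,1]$ with
$$1-s_{t+1}\le(1-\beta)(1-s_t)+\varepsilon_{t+1}.$$

*Comparison from above.* Suppose that $q_t\preceq S_tq_*$ with $S_t\ge1$. A constant $S_1$ exists because $q_1\le K(0)/p$. Let $\nu$ be the outermost part of $S_tq_*$ of mass $S_t-1$. As $q_t$ has mass $1$, we have $q_t\preceq S_tq_*-\nu$. On $B_R$, (3) and (4) give
$$T(S_tq_*-\nu)/p\le\big(S_t-\beta(S_t-1)\big)q_*.$$
For balls of radius at least $R$, there is nothing to check. By (5), we can take
$$S_{t+1}-1=(1-\beta)(S_t-1).$$
Thus $1-s_t$ and $S_t-1$ are exponentially small.

*The radius.* There is a constant $c_0>0$ with $q_*\ge c_0$ on $B_R$ and $q_t\ge c_0$ on $Y_t$ for $t\ge2$. From (1) and $q_t(B_R)\ge s_t$, and from $1=q_t(B_{u_t})\le S_tq_*(B_{u_t})$, we obtain
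$$c_0\big(|B_{u_t-2\rho_t}|-|B_R|\big)\le1-s_t,\qquad c_0\big(|B_R|-|B_{u_t}|\big)\le S_t-1.$$
Hence $u_t-R$ is exponentially small. By (1), so is the volume of the symmetric difference of $Y_t$ and $B_R$.

*The density.* Put $z_*=Tq_*$ and $g_t=z_t/z_*$ on $B_R$. Then $g_tq_*=z_t1_{B_R}/p$, so $\|q_t-g_tq_*\|_1$ is exponentially small. Up to a uniformly exponentially small error,
$$g_{t+1}(y)=\int g_t(x)\,\frac{K(y-ax)q_*(x)}{z_*(y)}\,dx\qquad(y\in B_R).$$
The fraction is a probability density in $x$. It is at least $\beta'q_*(x)$ for a constant $\beta'>0$. The integral therefore contracts the oscillation $\sup g_t-\inf g_t$ by the factor $1-\beta'$, and so this oscillation is exponentially small. Since $\int g_tq_*-1$ is exponentially small, so are $\sup|g_t-1|$ and $\delta(q_t,q_*)$. ∎

We now combine the three parts.

**Theorem 4.7 (Limit of HMM$_{on}$).** Consider an isotropic model with $a\le1$, let $p\in(0,1)$, and let $R$ and $q_*$ be as in Lemma 4.5. For every run, there are $c\in\mathbb R^d$, $C<\infty$ and $\kappa<1$ such that, for all $t\ge1$,
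$$\delta\big(q_t,\ q_*(\,\cdot-A^tc)\big)\le C\kappa^t$$
and
$$B(A^tc,\,R-C\kappa^t)\subseteq Y_t\subseteq B(A^tc,\,R+C\kappa^t).$$
If $q_0$ is supported in a ball of radius $\rho_0$, then $C$ and $\kappa$ depend only on $\rho_0$, $p$ and the model.

*Proof.* Choose $\rho\ge u_1$. If $q_0$ has bounded support, then after a translation Lemma 3.2 gives such a $\rho$ in terms of $\rho_0$. By Theorem 4.4, all $Y_t$ lie in a ball $B_L$ with $L\ge\rho$.

Start with the core $G_1=B_\rho$ of $q_1$, and apply Theorem 4.3(2) repeatedly. The mean lies in the core by Lemma 4.2, so the new core satisfies $G_{t+1}\subseteq aG_t\subseteq B_\rho$. The hypotheses therefore persist, and $G_t$ has radius
$$\rho_t=\big(a(1-\theta)\big)^{t-1}\rho.$$
The closed balls $a^{-t}G_t$ are nested, so they have a common point $c$. Then $B(a^tc,2\rho_t)$ contains $G_t$ and is a core of $q_t$.

Translating each $q_t$ by $-a^tc$ gives a run inside $B_{L+\rho}$ with cores $B_{2\rho_t}$. Lemma 4.6 and (1) finish the proof. ∎

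For a random walk, the initial belief thus affects only the position $c$ of the limit. For $a<1$, the position is forgotten as well.

## 5. Evaluation of the Limit

We now compare the limit with other pruning rules, compute its size, and transfer the result to finite state spaces.

### 5.1. Comparison with Other Pruning Rules

Top-$p$ minimizes the kept volume in the current step only. A rule that plans ahead could, for example, give up one scenario early. We show that planning gains nothing in the long run.

A *pruning rule* starts from any probability measure $\mu_0$. In step $t$, it chooses any measurable set $E_t$ with $T\mu_{t-1}(E_t)\ge p$ and obtains $\mu_t$ by conditioning $T\mu_{t-1}$ on $E_t$.

**Theorem 5.1 (Greedy Pruning Is Optimal).** Every pruning rule satisfies $|E_t|\ge|B_{r_t}|$. Consequently, for $a\le1$, every run and every pruning rule satisfy
$$\lim_{t\to\infty}|Y_t|=|B_R|\le\liminf_{t\to\infty}|E_t|.$$

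*Proof.* Let $E^\#$ be the centered ball with the volume of $E$, and let $f^\#$ be the symmetric decreasing rearrangement of $f$. Riesz's inequality [15, Theorem 3.7] states that, for nonnegative functions vanishing at infinity, $\iint f(x)g(y-x)h(y)\,dx\,dy$ does not decrease when all three are rearranged.

We show by induction that $\mu_t(E)\le q_t^\circ(E^\#)$ for all $t\ge1$ and all $E$ of finite volume. Since $\mu_t(E)\le\min\{1,T\mu_{t-1}(E)/p\}$, it suffices to show
$$T\mu_{t-1}(E)\le Tq_{t-1}^\circ(E^\#).$$
For $t=1$, this holds because no translate of $E$ has more $K$-mass than $E^\#$. For $t>1$, the induction hypothesis gives $\mu_{t-1}^\#\preceq q_{t-1}^\circ$. Riesz's inequality and Lemma 2.3 then yield
$$T\mu_{t-1}(E)\le T\mu_{t-1}^\#(E^\#)\le Tq_{t-1}^\circ(E^\#).$$
If $|E_t|<\infty$, taking $E=E_t$ gives $q_t^\circ(E_t^\#)=1$, which proves the first claim. The second follows from Lemma 4.5 and Theorem 4.7. ∎

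**Corollary 5.2 (Expanding Models).** Let $a>1$. If $p<a^{-d}$, the run from $\Delta_0$ converges exponentially fast to $q_*$. If $p\ge a^{-d}$, the kept volume tends to infinity under every pruning rule.

*Proof.* Combine Lemma 4.5 with Lemma 4.6 for $\rho_t=0$, and with Theorem 5.1, respectively. ∎

The assumption $a\le1$ in Theorem 4.7 cannot be weakened, whatever the value of $p$.

**Example 5.3.** Let $a>1$, let the noise be standard Gaussian, and start from $(\Delta_{me}+\Delta_{-me})/2$, with a unit vector $e$ and a large $m$. Let $\ell_t$ be the least radius such that $q_t$ is supported in the two balls $B(\pm a^tme,\ell_t)$. As long as $\ell_t\le a^tm/2$, Lemma 3.2 gives
$$\ell_{t+1}\le a\ell_t+C\sqrt{t+\log m}.$$
Summing yields $\ell_{t+1}\le C'a^{t+1}\sqrt{\log m}$, with $C'$ independent of $t$ and $m$. For large $m$, the condition $\ell_t\le a^tm/2$ therefore holds forever. Each $z_t$ is real analytic, so its level sets are null and the run stays symmetric. Both islands keep mass $1/2$ while they move apart.

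### 5.2. Size and Shape of the Ball

Let $j$ be the first positive zero of the Bessel function $J_{d/2-1}$. The first Dirichlet eigenvalue of the Laplacian on $B_1$ is $j^2$. Its eigenfunction is $\varphi(x)\propto|x|^{1-d/2}J_{d/2-1}(j|x|)$, which we normalize to a probability density on $B_1$.

By (3), finding the limit is now a linear eigenvalue problem. Its scaling behavior is known for compactly supported kernels [14], and we include a short proof for ours.

**Theorem 5.4 (Radius and Shape).** Let $a=1$, and let the noise have finite covariance $\sigma^2I$. Then
$$R\le\frac{\sigma j}{\sqrt{2(1-p)}}.$$
As $p\to1$, the ratio of the two sides tends to $1$, and $R^dq_*(R\,\cdot)\to\varphi$ in total variation.

*Proof.* By (3), $q_*$ is a positive eigenfunction, with eigenvalue $p$, of the positive symmetric kernel $K(x-y)$ on $B_R$. By the Schur test, it maximizes the Rayleigh quotient. Rescaling and Plancherel's theorem give
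$$(1-p)R^2=\min_f\int m_R(\xi)|\hat f(\xi)|^2\,d\xi,\qquad m_R(\xi)=R^2\big(1-\mathbb E\cos(\xi\cdot W/R)\big).$$
Here $f$ ranges over the unit sphere of $L^2(B_1)$, and $f_R\propto q_*(R\,\cdot)$ is a minimizer. Since $m_R(\xi)\le\sigma^2|\xi|^2/2$, testing with a multiple of $\varphi$ gives $(1-p)R^2\le\sigma^2j^2/2$.

Let $p\to1$. Then $R\to\infty$, because $p=Tq_*(B_R)\le\Pr(|W|\le R)$. Hence $m_R(\xi)\to\sigma^2|\xi|^2/2$ pointwise. As $W$ has a density, also $m_R(\xi)\ge c_1\min\{|\xi|^2,R^2\}$ for some $c_1>0$. Therefore
$$\int_{|\xi|>M}|\hat f_R|^2\le C/M^2\qquad(M\le R).$$

Take any subsequence along which $f_R$ converges weakly in $L^2(B_1)$ to some $f$. Then $\hat f_R\to\hat f$ pointwise and boundedly, and the tail bound makes the convergence strong. By Fatou's lemma,
$$\frac{\sigma^2}{2}\int|\xi|^2|\hat f|^2\le\liminf\,(1-p)R^2\le\frac{\sigma^2j^2}{2}.$$
So $f$ is a nonnegative function in $H_0^1(B_1)$ with $L^2$ norm $1$ and Dirichlet energy at most $j^2$. It must be a multiple of $\varphi$, and both inequalities are equalities. ∎

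In the weather example, $d=1$ and $j=\pi/2$. For $p=0.9$, the forecast ends up on one interval of half-width less than $3.52\,\sigma$, however far apart the scenarios were. For $p$ close to $1$, its shape is close to one arch of a cosine.

### 5.3. Finite Hidden Markov Models

Consider the HMM with state space $(\mathbb Z/N\mathbb Z)^d$ in which a step $w\in\mathbb Z^d$ is drawn with probability proportional to $e^{-|w|^2/(2\sigma^2)}$ and added modulo $N$. We run HMM$_{on}$ exactly as in [1]: states are taken in order of decreasing probability until their mass reaches $p$, with arbitrary tie-breaking. Let $R$ be the radius for $a=1$ and standard Gaussian noise.

**Theorem 5.5 (Grids).** For all $p\in(0,1)$ and $\rho,\varepsilon>0$, there is an $M$ with the following property. Let $\sigma\ge M$ and $N\ge M\sigma$, and let the initial distribution be supported in a ball of radius $\rho\sigma$. Then at every time $t\ge M$, HMM$_{on}$ keeps all states within distance $(R-\varepsilon)\sigma$ of some point $c_t$, and none beyond distance $(R+\varepsilon)\sigma$.

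*Proof.* Divide all lengths by $\sigma$, and represent the torus by a cube centered at $0$. Enlarge $\rho$ so that $\rho\ge R+\varepsilon+1$ and, after a lattice translation, the initial distribution lies in $B_\rho$.

*One step.* Let $\sigma_i\to\infty$ and $N_i/\sigma_i\to\infty$. Let $\mu_i$ be lattice distributions in a fixed ball that converge weakly to $\mu$. Let $z^{(i)}$ be the histogram density of $\mu_i$ after one transition, and put $z=K*\mu$.

As $K$ is bounded and Lipschitz, $K*\mu_i\to z$ uniformly. The normalizing Riemann sums tend to $1$, and the wrap-around terms tend to $0$ uniformly. Hence $z^{(i)}\to z$ uniformly and, by Scheffé's lemma, in $L^1$.

The function $z$ is real analytic and non-constant, so its level sets are null. Thus $h\mapsto z(\{z>h\})$ is continuous and strictly decreasing on $[0,\max z]$. Let $h$ be the level at which it equals $p$. The smallest kept value $h_i$ of $z^{(i)}$ satisfies
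$$z^{(i)}(\{z^{(i)}>h_i\})<p\le z^{(i)}(\{z^{(i)}\ge h_i\}),$$
so $h_i\to h$. For every $\tau\in(0,h)$ and large $i$, all lattice points in $\{z\ge h+\tau\}$ are therefore kept, and all kept points lie in $\{z\ge h-\tau\}$. In particular, the pruned distributions again lie in a fixed ball, and they converge weakly to the successor of $\mu$.

*A window of times.* By Theorem 4.7, there is an $n$ such that every continuous run starting in $B_\rho$ satisfies
$$B(c,R-\varepsilon/2)\subseteq Y_t\subseteq B(c,R+\varepsilon/2)\qquad(t\ge n)$$
for its limit point $c$. This applies to both $\{z_t>h\}$ and $\{z_t\ge h\}$, since these choices give the same run up to null sets. By compactness, for small $\tau$,
$$B(c,R-\varepsilon)\subseteq\{z_t\ge h+\tau\},\qquad\{z_t\ge h-\tau\}\subseteq B(c,R+\varepsilon).$$

Suppose that the claimed inclusions failed at some $t\in[n,2n]$ along a sequence with $\sigma_i\to\infty$ and $N_i/\sigma_i\to\infty$. Pass to a subsequence with a common $t$ and weakly convergent initial distributions. Applying the one-step argument $t$ times gives a contradiction. So the inclusions hold on $[n,2n]$ whenever $\sigma$ and $N/\sigma$ are at least some $M\ge n$.

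*All times.* At time $n$, the kept states lie in a ball of radius $R+\varepsilon$, and hence in $B_\rho$ after a lattice translation. We restart the argument at the times $n,2n,3n,\dots$ ∎

HMM$_{on}$ thus keeps about $|B_R|\sigma^d$ states forever, however large $N$ is. The exact forecast converges to the uniform distribution, so the long-run error of HMM$_{on}$ is $1-O((\sigma/N)^d)$.

HMM$_{off}$ behaves in the opposite way. If it keeps the same set of steps for every state, its transition matrix is doubly stochastic and, for large $\sigma$, irreducible and aperiodic. Its error then tends to $0$. The two variants share one error bound in [1], but on these models their long-run errors are almost as far apart as possible.

## 6. Conclusion

In non-expanding isotropic models, online top-$p$ forecasts have a single long-run form. Every initial belief converges exponentially fast to the principal eigenfunction of the transition on a ball, whose radius makes the eigenvalue equal to $p$. No pruning rule does better in terms of long-run volume. For random walks, this efficiency has a price: the reported uncertainty stops growing while the true uncertainty does not.

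Two questions remain open. Our reflections need isotropy, so they do not cover general Kalman dynamics such as the constant-velocity model. Our convergence rate also depends on the initial spread, and we have not determined the sharp rate.
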